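# Bad local minima at slope one half: The limits of data independent guarantees under binary dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Soudry and Carmon proved that a leaky ReLU network with $d_0$ inputs, $d_1$ hidden neurons and continuous dropout-like noise has zero training error at every differentiable local minimum, for almost every dataset of $N\le d_0d_1$ samples. We determine how far this guarantee extends to ordinary binary dropout. The answer depends on the arithmetic of the leaky slope $s$. If $1/(1-s)$ is not an algebraic integer, the guarantee holds for most masks, up to exactly $N=d_0d_1$. If it is an algebraic integer and $d_0\ge d_1$, then at every dropout rate $q$ we construct, for most masks, an open set of datasets with bad minima although $N$ is a constant factor below $d_0d_1$. Our constructions are optimal as $q\to0$. The critical ratio $N/(d_0d_1)$ tends to $1-1/D$, where $D$ is the algebraic degree of $s$, and it is $\Theta(\sqrt q)$ for $s=1/2,\,2/3,\,3/4,\dots$ We also treat deeper networks.

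## 1 Introduction

Over-parametrized networks are usually trained to low error by local search, although their loss is not convex. Soudry and Carmon [1] gave an explanation that needs only as many weights as samples. They multiplied the output of each hidden neuron, on each sample, by its own noise variable. For almost every realization of this noise and almost every dataset with $N\le d_0d_1$, every differentiable local minimum (DLM) then has zero error.

The noise cannot be omitted [3, 4]. The proof also needs it to be continuous, because it discards a null set for each of exponentially many activation patterns. Standard dropout [2] uses masks with entries in $\{0,1\}$, a case that [1] mentions and does not cover. We ask whether a typical binary mask gives the same data independent guarantee.

We show that this depends on the number $\kappa=1/(1-s)$. The table summarizes our counterexamples (Theorem 5) and the matching guarantees (Theorem 10), for large networks with $d_0\ge d_1$ and dropout rate $q$.

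| $\kappa$ | Examples of $s$ | Holds for $N/(d_0d_1)$ | Fails for $N/(d_0d_1)$ |
|---|---|---|---|
| not an algebraic integer | $0.01,\ 0.2,\ 0.49$ | $\le 1$ | $>1$ |
| algebraic integer of degree $D\ge2$ | $1/\sqrt2$ | $\le 1-1/D$ | $\ge 1-1/D+o(1)$, as $q\to0$ |
| integer (with $q\le1/5$) | $1/2,\ 2/3$ | $\le\sqrt q/8$ | $\ge20(\kappa+1)^2\sqrt q$ |

Whenever $\kappa$ is an algebraic integer, the guarantee fails below ratio $1$ at every fixed rate, including $q=1/2$. The gap can also be polynomial. With $d_0=d_1=d$ and $q=200\ln d/d$, the slope $0.49$ tolerates $d^2$ samples, while the slope $0.5$ tolerates only $\Theta(d^{3/2}\sqrt{\log d})$.

Our bad minima survive all small perturbations of the inputs and labels, and their error is at least 99% of that of the zero predictor. The bad datasets depend on the mask, and this is necessary for a gap of this size. At a fixed rate, if the inputs are chosen before the mask is drawn, logarithmically many extra neurons suffice for every slope (Proposition 12).

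## 2 Related work

Without dropout, bad local minima exist at any width [3, 4, 5]. For piecewise linear activations, the basic construction keeps all samples on one linear piece. Binary dropout defeats it, since that activation pattern then has a full rank Jacobian up to $N=d_0d_1$ (Fact 6 and Lemma 8). Our counterexamples need a different mechanism.

Later guarantees near the threshold $N=d_0d_1$ remove the noise but leave some activation regions uncontrolled. Soudry and Hoffer [6] bound the volume of the regions that contain bad DLMs, for Gaussian inputs. Karhadkar et al. [7] show that most regions contain none, using the rank of random binary matrices. We control all regions at once. The rank condition (4.2) below also appears in [6]. Anari et al. [8] prove linear independence of discretely perturbed rank one tensors, which corresponds to a single activation pattern. We adapt their echelon argument for deep networks.

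The arithmetic has a precedent in the theory of two-distance sets [9] and in Bukh's work [10] on square matrices with zero diagonal and few distinct entries. For two off-diagonal values, algebraic integers, the factor $1-1/D$ and square root rank all appear there, and Lemma 7 adapts those arguments. Such matrices have one zero per column. Here a single subspace must accommodate exponentially many masks, each with a constant fraction of zeros. Our main technical contributions are the construction of such subspaces (Lemmas 3 and 4) and the matching $\sqrt q$ bound (Lemma 9).

## 3 Preliminaries

**Model.** We use the model of [1]. The inputs are $\mathbf X=[\mathbf x^{(1)},\dots,\mathbf x^{(N)}]\in\mathbb R^{d_0\times N}$ and the labels are $\mathbf y\in\mathbb R^N$. The weights are $\mathbf W_l\in\mathbb R^{d_l\times d_{l-1}}$ for $l\le L$, with $d_L=1$. Starting from $\mathbf v_0^{(n)}=\mathbf x^{(n)}$, the hidden layers compute
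$$\mathbf u_l^{(n)}=\mathbf W_l\mathbf v_{l-1}^{(n)},\qquad \mathbf v_l^{(n)}=\mathrm{diag}(\boldsymbol\epsilon_l^{(n)})\,\sigma(\mathbf u_l^{(n)}),$$
and the output is $\mathbf W_L\mathbf v_{L-1}^{(n)}$. The entries of the *masks* $\boldsymbol\epsilon_l^{(n)}$ are independent, equal to $0$ (dropped) with probability $q\in(0,1)$ and to $1$ (kept) otherwise. They are drawn once, and form the columns of $\mathbf E_l$. We set $\bar q=\min(q,1-q)$. When $L=2$ we omit the layer index.

**Activations.** Fix $0<s<1$. Let $\sigma(u)=u$ for $u\ge0$ and $\sigma(u)=su$ for $u<0$. A *pattern* of a binary vector or matrix is obtained by replacing some of its ones by $s$. Thus $\mathbf v_l^{(n)}=\mathrm{diag}(\boldsymbol a_l^{(n)})\mathbf u_l^{(n)}$, where $\mathbf A_l=[\boldsymbol a_l^{(1)},\dots,\boldsymbol a_l^{(N)}]$ is a pattern of $\mathbf E_l$. A subspace *serves* a mask if it contains a pattern of that mask. A subscript $S$ on a matrix selects the columns in $S$.

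The slope is *exceptional* if $\kappa=1/(1-s)$ is a root of a monic integer polynomial, and *regular* otherwise. The *degree* $D$ of an exceptional slope is the degree of $\kappa$ over $\mathbb Q$. The rational exceptional slopes are exactly $1-1/k$ for integers $k\ge2$.

**Loss function.** Let $\mathbf e\in\mathbb R^N$ be the outputs minus the labels, and $\mathrm{MSE}=\|\mathbf e\|^2/(2N)$. The zero predictor has error $\mathrm{MSE}_0=\|\mathbf y\|^2/(2N)$. As in [6], a DLM is a local minimum at which no input of a trained hidden neuron is zero.

**Measure-theoretic terminology.** "Almost everywhere" (a.e.) refers to Lebesgue measure. For $L=2$ we call $\mathbf E$

- *safe* if, for almost every $\mathbf X$ and all $\mathbf y$, every DLM has $\mathrm{MSE}=0$;
- *trapping* if, for a nonempty open set of datasets $(\mathbf X,\mathbf y)$, some DLM is not a global minimum and has $\mathrm{MSE}\ge0.99\,\mathrm{MSE}_0$.

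The argument of [1] shows that almost every real matrix $\mathbf E$ is safe when $N\le d_0d_1$.

## 4 Single hidden layer

Let $\mathbf w_i$ and $c_i$ be the incoming and outgoing weights of neuron $i$, and let $\tilde{\mathbf w}$ stack the vectors $c_i\mathbf w_i$. Where the pattern is $\mathbf A$, the vector of outputs is $\mathbf G^\top\tilde{\mathbf w}$, with
$$\mathbf G=\mathbf A\circ\mathbf X=[\boldsymbol a^{(1)}\otimes\mathbf x^{(1)},\dots,\boldsymbol a^{(N)}\otimes\mathbf x^{(N)}].\tag{4.1}$$
Let $\mathbf g_i=\sum_ne^{(n)}a_i^{(n)}\mathbf x^{(n)}$ be the $i$-th block of $\mathbf G\mathbf e$. At a DLM, stationarity gives $c_i\mathbf g_i=0$ and $\mathbf w_i^\top\mathbf g_i=0$. If $c_i=0$, every small change of $\mathbf w_i$ gives another DLM with the same $\mathbf g_i$, so the second equation forces $\mathbf g_i=0$. This recovers the starting point of [1].

**Lemma 1.** *Every DLM satisfies $\mathbf G\mathbf e=0$. In particular, $\mathrm{MSE}=0$ if $\operatorname{rank}\mathbf G=N$.*

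**Counterexamples.** Columns $\boldsymbol a^{(n)}$ in a subspace $U$ give columns of $\mathbf G$ in a space of dimension $d_0\dim U$. Too many such columns create a kernel, which we turn into a stable bad minimum (Appendix A).

**Lemma 2.** *Let $d_0\ge d_1\ge2$. If a subspace $U\subseteq\mathbb R^{d_1}$ serves more than $d_0\dim U$ nonzero columns of $\mathbf E$, then $\mathbf E$ is trapping.*

We therefore look for subspaces of low dimension that serve most masks. We build them from sparse graphs (Appendix B).

**Lemma 3.** *Let $s$ be exceptional of degree $D$. For every $q\in(0,1)$ there are $0<\beta<\gamma\le1$ such that, for all large $d_1$, some subspace of dimension at most $\beta d_1+3$ serves a random mask with probability at least $\gamma$. One can take $\beta\to1-1/D$ and $\gamma\to1$ as $q\to0$.*

**Lemma 4.** *Let $s=1-1/k$ for an integer $k\ge2$. For all $q$ and $d_1$, some subspace of dimension at most $8(k+1)^2\sqrt q\,d_1+2$ serves a random mask with probability at least $2/3$.*

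These lemmas give our main result.

**Theorem 5.** *Let $s$ be exceptional of degree $D$, and let $d_0\ge d_1$.*

*(a) For every $q\in(0,1)$ there is $\alpha=\alpha(s,q)<1$ such that, if $N\ge\alpha d_0d_1$, then $\mathbf E$ is trapping with probability tending to $1$ as $d_1\to\infty$. Moreover, $\alpha\to1-1/D$ as $q\to0$.*

*(b) If $s=1-1/k$ for an integer $k$, $1/d_1\le q\le1/5$ and $N\ge20(k+1)^2\sqrt q\,d_0d_1$, then $\mathbf E$ is trapping with probability at least $1-e^{-N/50}$.*

*Proof.* For (a), take $U$ from Lemma 3 and choose $\beta/\gamma<\alpha<\min(1,\beta/\gamma+q)$. Each column is independently nonzero and served with probability at least $\gamma-q^{d_1}$. Also $d_0\dim U\le(\beta+3/d_1)N/\alpha$. Since $\beta/\alpha<\gamma$, Hoeffding's inequality and Lemma 2 give the claim.

For (b), take $U$ from Lemma 4, so that $d_0\dim U<N/2$. Each column is nonzero and served with probability at least $2/3-q^{d_1}\ge0.6$. Apply Hoeffding's inequality and Lemma 2 again. ∎

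**Matching guarantees.** A crowded subspace is the only generic obstruction to full rank. This follows from the Rado–Horn theorem, a case of matroid partition [11].

**Fact 6.** *Let $b$ be a positive integer. If $|S|\le b\operatorname{rank}\mathbf A_S$ for all $S$, then the columns of $\mathbf A$ can be partitioned into $b$ linearly independent sets.*

Suppose that
$$|S|\le d_0\operatorname{rank}\mathbf A_S\quad\text{for all }S\subseteq\{1,\dots,N\}.\tag{4.2}$$
Apply Fact 6, and give the samples in the $j$-th set the $j$-th unit vector as input. Then $\mathbf G$ has rank $N$. Hence some maximal minor of $\mathbf G$ is a nonzero polynomial in $\mathbf X$, and $\operatorname{rank}\mathbf G=N$ a.e. There are finitely many patterns, so by Lemma 1, $\mathbf E$ is safe whenever all its patterns satisfy (4.2).

The next lemma handles all patterns without a union bound.

**Lemma 7.** *(a) If $s$ is regular, there is a field $\mathbb F$ such that $\operatorname{rank}\mathbf A\ge\operatorname{rank}_{\mathbb F}\mathbf E$ for every binary matrix $\mathbf E$ and every pattern $\mathbf A$ of it.*

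*(b) If $s$ is exceptional of degree $D$, then $\operatorname{rank}\mathbf A\ge(1-1/D)\operatorname{rank}_{\mathbb Q}\mathbf E$ for all such $\mathbf E$ and $\mathbf A$.*

*Proof.* (a) The element $1-s=1/\kappa$ is not a unit of the ring $\mathbb Z[s]=\mathbb Z[1/\kappa]$. Otherwise $\kappa=g(1/\kappa)$ for an integer polynomial $g$, and multiplying by $\kappa^{\deg g}$ gives a monic equation for $\kappa$. So $1-s$ lies in a maximal ideal. Let $\mathbb F$ be the quotient by this ideal. The quotient map sends $s$ to $1$, and hence sends each minor of $\mathbf A$ to the same minor of $\mathbf E$.

(b) Take a nonsingular $r\times r$ submatrix $\mathbf E'$, where $r=\operatorname{rank}_{\mathbb Q}\mathbf E$. The corresponding submatrix of $\mathbf A$ is $\mathbf E'-\mathbf B/\kappa$, with $\mathbf B$ binary. Its kernel is the $\kappa$-eigenspace of the rational matrix $\mathbf E'^{-1}\mathbf B$. All $D$ conjugates of $\kappa$ have the same multiplicity as eigenvalues, so this kernel has dimension at most $r/D$. ∎

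It remains to study the masks. Put $\Lambda=\ln(d_0d_1)$ and assume
$$d_0,d_1\ge2,\qquad \bar q\min(d_0,d_1)\ge100\Lambda.\tag{4.3}$$
The next two lemmas are proved in Appendix C.

**Lemma 8.** *Assume (4.3). Let $\mathbb F$ be a field, let $b\in[d_0/2,d_0]$, and let $N\le bd_1$. With probability at least $1-1/(d_0d_1)$, we have $|S|\le b\operatorname{rank}_{\mathbb F}\mathbf E_S$ for all $S$.*

**Lemma 9.** *For any slope and $q\le1/5$, a subspace of dimension at most $r$ serves a random mask with probability at most $\exp(-qd_1+2\sqrt q\,(r+1))$.*

**Theorem 10.** *Assume (4.3). In each of the following cases, $\mathbf E$ is safe with probability at least $1-1/(d_0d_1)$:*

*(a) $s$ is regular and $N\le d_0d_1$;*

*(b) $s$ is exceptional of degree $D\ge2$ and $N\le(1-1/D)d_0d_1$;*

*(c) $s$ is arbitrary, $q\le1/5$ and $N\le\sqrt q\,d_0d_1/8$.*

Parts (a) and (b) combine Lemma 7 with Lemma 8, for $b=d_0$ and $b=(1-1/D)d_0$ respectively. Part (c) is derived from Lemma 9 in Appendix C.

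Part (a) is exact. If $N>d_0d_1$, then $\mathbf G$ always has a kernel. Taking the labels to be the outputs plus a nonzero kernel vector makes any point with nonzero neuron inputs a DLM of positive error.

When the input dimension is large, the datasets of Theorem 5 can even be fitted perfectly (Appendix A).

**Corollary 11.** *In Theorem 5, assume also (4.3), $d_0\ge2d_1$ and $N\le(d_0-d_1)d_1$. Except with additional probability $1/(d_0d_1)$, the open set of datasets can be chosen so that the global minimum has $\mathrm{MSE}=0$ throughout it.*

Finally, we reverse the order in which the inputs and the mask are chosen (Appendix C).

**Proposition 12.** *Assume (4.3), let $s$ be any slope, and let $N\le d_0(d_1-100\Lambda/\bar q)$. For almost every fixed $\mathbf X$, with probability at least $1-1/(d_0d_1)$ over $\mathbf E$, every DLM has $\mathrm{MSE}=0$ for all $\mathbf y$.*

For continuous noise the two orders are equivalent, by Fubini's theorem. Theorem 5 and Proposition 12 show that for binary noise they can have different thresholds.

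## 5 Multiple hidden layers

For $L\ge3$, Theorem 5 of [1] fixes generic weights in the first $L-2$ layers, trains the last two, and requires $N\le d_{L-2}d_{L-1}$. Lemma 1 then applies with $\mathbf X$ replaced by $\mathbf V=[\mathbf v_{L-2}^{(1)},\dots,\mathbf v_{L-2}^{(N)}]$. For a regular slope, the reduction in Lemma 7(a) removes the patterns from all layers at once. This gives the following result (Appendix D).

**Theorem 13.** *Let $s$ be regular, let $P=d_{L-2}d_{L-1}$, and suppose*
$$N\le P-4(d_{L-2}+d_{L-1})\ln P/\bar q.$$
*With probability at least $1-1/P-N\sum_{l=1}^{L-3}q^{d_l}$, the masks have the following property. For almost every $(\mathbf X,\mathbf W_1,\dots,\mathbf W_{L-2})$ and all $\mathbf y$, every DLM with respect to $(\mathbf W_{L-1},\mathbf W_L)$ has $\mathrm{MSE}=0$.*

Regularity is needed here too. Suppose $d_0\ge d_1$ and every sample keeps at least $d_{l+1}$ neurons in each hidden layer $l\le L-2$, as is typical when the widths shrink fast enough. Choose weight matrices with no singular square submatrix. Since $\sigma$ is a bijection, each sample's map $\mathbf x\mapsto\mathbf u_{L-1}$ is onto. So every pattern of $\mathbf E_{L-1}$ occurs on an open set of inputs and lower weights. Steps 1 and 2 of Appendix A, applied to $\mathbf V$, then give DLMs with $\mathrm{MSE}\ge0.99\,\mathrm{MSE}_0>0$ on an open set of datasets and lower weights. This happens at the sample sizes of our Theorem 5, with $(d_{L-2},d_{L-1})$ in place of $(d_0,d_1)$.

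## 6 Numerical example

The effect can be checked by hand. Let $d_0=d_1=4$, and let every sample drop exactly one neuron. One pattern of the four possible masks is
$$\begin{pmatrix}0&s&1&s\\ s&0&s&1\\ 1&s&0&s\\ s&1&s&0\end{pmatrix},\qquad\text{with determinant }1-4s^2.$$
At $s=1/2$, the hyperplane $a_1+a_3=a_2+a_4$ serves all four masks. By Lemma 2, any 13 such columns are trapping.

At $s=1/5$ we have $s\equiv1\pmod 2$, and the matrix of the four masks has odd determinant $-3$. All its $2^{12}$ patterns are therefore nonsingular. So 16 samples, using each mask four times, are safe.

## 7 Discussion

The data independent guarantee of [1] extends to binary dropout, with its threshold intact, precisely for the regular slopes. These include the common choices $0.01$, $0.1$ and $0.2$. The proof also gives a certificate for unperturbed data. Suppose $\mathbf X$ is integral, $s=a/b$ in lowest terms, and a prime $p$ divides $b-a$. If $\mathbf E\circ\mathbf X$ has rank $N$ modulo $p$, then every DLM for these inputs has zero error.

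Regular and exceptional slopes are both dense in $(0,1)$, which limits any quantitative strengthening. By continuity, at regular slopes close to $1/2$ our bad minima become points of high error and arbitrarily small gradient.

As in [1], the masks are not resampled during training, and the guarantees concern only differentiable minima. For exceptional slopes, we have not determined the exact threshold at a fixed rate $q$, or the threshold when $d_0$ is much smaller than $d_1$.

# Appendix

We use two standard facts. The first holds because some $r$ coordinates determine the vectors of an $r$-dimensional subspace [12].

**Fact 14.** *Over any field, a random mask of length $m$ lies in a given subspace of dimension at most $r$ with probability at most $e^{-\bar q(m-r)}$. A real subspace of dimension at most $r$ contains at most $3^r$ points of $\{0,s,1\}^m$.*

The second is the shortest path criterion for difference constraints [13].

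**Fact 15.** *Give each edge $g$ of a directed multigraph, from $g^-$ to $g^+$, integer bounds $\mathrm{lo}_g\le\mathrm{hi}_g$. Suppose that every undirected cycle, traversed in either direction, satisfies*
$$\sum_{g\text{ forward}}\mathrm{hi}_g-\sum_{g\text{ backward}}\mathrm{lo}_g\ge0.$$
*Then some integer function $\pi$ on the vertices satisfies $\mathrm{lo}_g\le\pi(g^+)-\pi(g^-)\le\mathrm{hi}_g$ for all $g$.*

## A Bad minima: proofs of Lemma 2 and Corollary 11

*Proof of Lemma 2.* Let $S$ index the served nonzero columns, and choose a pattern $\mathbf A$ of $\mathbf E$ whose columns in $S$ lie in $U$. Put $\mathbf W^*=[\mathbf I_{d_1},\mathbf 0]$, and let $\mathbf w^*$ stack its rows. Prescribing strict signs in the first $d_1$ rows of $\mathbf X$ defines a nonempty open set $\mathcal O$ on which $\mathbf W^*$ has pattern $\mathbf A$.

*Step 1: a kernel vector.* Choose $\mathbf X^0\in\mathcal O$ at which $\mathbf G=\mathbf A\circ\mathbf X$ has maximal rank. The rank is then constant near $\mathbf X^0$. The columns of $\mathbf G_S$ lie in $U\otimes\mathbb R^{d_0}$, whose dimension is less than $|S|$. So there is $\mathbf y^0\ne0$, supported on $S$, with $\mathbf G(\mathbf X^0)\mathbf y^0=0$.

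*Step 2: a stable DLM.* Let $\tau>0$ and $\mathbf y^\tau=\mathbf y^0+\tau\mathbf G(\mathbf X^0)^\top\mathbf w^*$. For $(\mathbf X,\mathbf y)$ near $(\mathbf X^0,\mathbf y^\tau)$, the vector
$$\tilde{\mathbf w}=\tau\mathbf w^*+(\mathbf G^\top)^+(\mathbf y-\tau\mathbf G^\top\mathbf w^*)$$
minimizes $\|\mathbf G^\top\tilde{\mathbf w}-\mathbf y\|$. It is continuous in $(\mathbf X,\mathbf y)$, because the pseudo-inverse is continuous at constant rank. At $(\mathbf X^0,\mathbf y^\tau)$ it equals $\tau\mathbf w^*$ and has residual $-\mathbf y^0$.

Take all output weights equal to $\tau$ and first layer weights $\tilde{\mathbf w}/\tau$. For nearby datasets this point lies in the open region with pattern $\mathbf A$ and minimizes the loss there, so it is a DLM. Choosing $\tau$ small, and then a small neighborhood, makes $\|\mathbf e\|$ and $\|\mathbf y\|$ arbitrarily close to $\|\mathbf y^0\|$. Hence $\mathrm{MSE}\ge0.99\,\mathrm{MSE}_0>0$.

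*Step 3: the DLM is not global.* Maximal rank is an open condition, so in Step 1 we may take the columns of $\mathbf X^0$ pairwise non-parallel. Pick $m$ with $y^0_m\ne0$ and a neuron $i$ kept by sample $m$. On the inputs $\mathbf X^0$, consider
$$\psi(\mathbf w)=\sum_ny^0_n\,\epsilon_i^{(n)}\sigma(\mathbf w^\top\mathbf x^{(n)}).$$
It is not differentiable at a generic point of the hyperplane $\mathbf w^\top\mathbf x^{(m)}=0$, so it is not identically zero. Thus neuron $i$ alone can produce an output vector that is not orthogonal to $\mathbf y^0$. With a suitable output weight, its residual on $\mathbf y^0$ has norm less than $\|\mathbf y^0\|$. This fixed network beats the DLM when $\tau$ and the neighborhood are small enough. ∎

*Proof of Corollary 11.* The preceding proof works inside any nonempty open subset of $\mathcal O$. We find one on which all labels can be fitted.

By Lemma 8 with $\mathbb F=\mathbb R$ and $b=d_0-d_1$, and by Fact 6, the samples split into $b$ classes with linearly independent masks. Choose $\mathbf X^*\in\mathcal O$ such that the last $b$ coordinates of each sample form the indicator vector of its class. For each class $j$, select neurons on which its masks form an invertible square matrix.

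Index $\mathbf z\in\mathbb R^N$ by the selected pairs $(i,j)$ of a neuron and a class. Set the weight from input $d_1+j$ to neuron $i$ to $\sigma^{-1}(z_{ij})$. Set the other first layer weights to $0$ and the output weights to $1$. On $\mathbf X^*$ the output is $\mathbf T\mathbf z$ for an invertible matrix $\mathbf T$.

Both $\sigma$ and $\sigma^{-1}$ are Lipschitz and vanish at $0$. So for $\mathbf X$ near $\mathbf X^*$ the output is $\mathbf T\mathbf z+R(\mathbf z)$, where $R$ is continuous and $\|\mathbf T^{-1}R(\mathbf z)\|\le\|\mathbf z\|/2$ for all $\mathbf z$. The map $\mathbf z\mapsto\mathbf T^{-1}(\mathbf y-R(\mathbf z))$ preserves the ball of radius $2\|\mathbf T^{-1}\mathbf y\|$. By Brouwer's theorem it has a fixed point, which fits $\mathbf y$ exactly. ∎

## B Subspaces that serve most masks: proofs of Lemmas 3 and 4

In both proofs we draw a random graph independently of the mask and bound the joint failure probability. Some fixed graph then satisfies the same bound.

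*Proof of Lemma 3.* Since $\kappa$ is an algebraic integer, there are integers $C_{ij}$ with
$$\kappa^{j+1}=\sum_{i=0}^{D-1}C_{ij}\kappa^i,\qquad 0\le j<D.$$
Let $K=1+\max|C_{ij}|$. Fix an integer $t\ge1$ and a real $\Delta>2$, and put $M=\lfloor d_1/(Dt)\rfloor$ and $h=\lceil M/\Delta\rceil$.

*The subspace.* Take a bipartite multigraph with $h$ vertices on each side and $M$ edges. The edges are directed from left to right and have independent uniform endpoints. Assign to each edge $g$ sets $J_{g,0},\dots,J_{g,D-1}$ of $t$ neurons each, all disjoint. Define
$$\phi_g(\boldsymbol a)=\sum_{i=0}^{D-1}\kappa^{i+1}\sum_{j\in J_{g,i}}a_j.$$
Let $U$ consist of the vectors $\boldsymbol a$ for which some real function $\pi$ on the vertices satisfies $\phi_g(\boldsymbol a)=\pi(g^+)-\pi(g^-)$ for all $g$. The forms $\phi_g$ are linearly independent, so
$$\dim U\le d_1-M+2h\le\beta d_1+3,\qquad \beta=1-\frac{1-2/\Delta}{Dt}.$$

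*Serving a mask.* Suppose the mask keeps $m_{g,i}$ neurons of $J_{g,i}$, and we give $b_{g,i}$ of them the slope $s=1-1/\kappa$. Then
$$\phi_g(\boldsymbol a)=\sum_i\kappa^i(\kappa m_{g,i}-b_{g,i})=\sum_i\kappa^i\Big(\sum_jC_{ij}m_{g,j}-b_{g,i}\Big).$$
By choosing $b_{g,i}$, we can make the last bracket any integer between
$$\mathrm{lo}_{g,i}=\sum_jC_{ij}m_{g,j}-m_{g,i}\qquad\text{and}\qquad\mathrm{hi}_{g,i}=\sum_jC_{ij}m_{g,j}.$$
If Fact 15 gives a function $\pi_i$ for each $i$, then $\pi=\sum_i\kappa^i\pi_i$ shows that $U$ serves the mask.

*The cycle condition.* Fix $i$ and an oriented cycle of length $2\ell$. It has $\ell$ forward and $\ell$ backward edges. The left side $Y$ of the condition in Fact 15 is a linear form in $2\ell Dt$ mask entries. Its coefficients have absolute value at most $K$. They sum to $\ell t$, because the terms $C_{ij}$ cancel between forward and backward edges. So $\mathbb EY=(1-q)\ell t$, and Hoeffding's inequality gives $\Pr(Y<0)\le\eta^\ell$ with
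$$\eta=\exp\big(-(1-q)^2t/(DK^2)\big).\tag{B.1}$$
If $t=1$, the event $Y<0$ requires more than $\ell/K$ of the $2\ell D$ neurons to be dropped. In that case we may instead take
$$\eta=4^Dq^{1/K}.\tag{B.2}$$

The expected number of oriented cycles of length $2\ell$ is at most $h^{2\ell}M^{2\ell}h^{-4\ell}\le\Delta^{2\ell}$. If $\Delta^2\eta\le1/2$, summing over $i$ and $\ell\ge1$ shows that the mask is served with probability at least $\gamma=1-2D\Delta^2\eta$.

*Parameters.* For arbitrary $q$, take $\Delta=4$ and use (B.1). Then $1-\beta=1/(2Dt)$, while $1-\gamma$ decays exponentially in $t$. So $\beta<\gamma$ for large $t$.

For small $q$, take $t=1$ and $\Delta=q^{-1/(3K)}$, and use (B.2). Then $\beta=1-1/D+O(q^{1/(3K)})$ and $\gamma=1-O(q^{1/(3K)})$. ∎

*Proof of Lemma 4.* Put $p=k+1$ and $h=\lceil8p^2\sqrt q\,d_1\rceil$. Take $h$ auxiliary vertices, called hubs. Join each neuron $i$ to $p$ independent uniform hubs $H_{i1},\dots,H_{ip}$. Let $U$ consist of the vectors
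$$a_i=z_0-\frac1k\sum_{j=1}^pz_{H_{ij}},\qquad (z_0,z_1,\dots,z_h)\in\mathbb R^{h+1}.$$
Then $\dim U\le h+1$. Set $z_0=1$. To serve a mask, it suffices to make the sum equal to $k$ at every dropped neuron, and to $0$ or $1$ at every kept neuron.

*Serving a mask.* Mark the hubs that are joined to a dropped neuron, and give the other hubs the value $0$. Let $\Gamma$ be the multigraph induced by the neurons and the marked hubs. Suppose $\Gamma$ is a forest, where a double edge counts as a cycle.

Root each tree at a neuron and work away from the root. A kept neuron gives its child hubs the value $0$. A dropped neuron has at least $k$ child hubs and at most one parent, whose value is $0$ or $1$. It gives its children values in $\{0,1\}$ that bring its sum to $k$. The sum at a kept neuron is then the value of its parent, or $0$ at a root. So the mask is served.

*The structure of a cycle.* Suppose $\Gamma$ has a cycle. Choose a shortest one, and among those, one with the most dropped neurons. Say it has $m$ hubs and $m$ neurons, of which $a$ are dropped. Then $b\ge m-2a$ of its hubs have no dropped neighbor along the cycle.

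Each of these $b$ hubs is marked, so it is joined to a dropped neuron. That neuron is off the cycle, since a chord would give a shorter cycle. Two of these hubs cannot share such a neuron. If they did, rerouting the cycle through it would give a shorter cycle, or an equally long one with more dropped neurons.

*Counting.* Let $\Delta=d_1/h\le1/(8p^2\sqrt q)$, so that $pq\Delta\le\sqrt q$. Fix $m$ and the positions of the dropped neurons on the cycle. The expected number of such cycles, together with their $b$ additional dropped neurons, is at most
$$\Big(\frac{h\,d_1p^2}{h^2}\Big)^mq^a\Big(\frac{d_1pq}{h}\Big)^b\le(p^2\Delta)^mq^{a+b/2}\le(p^2\Delta\sqrt q)^m\le8^{-m}.$$
There are $2^m$ choices of positions. Hence $\Gamma$ has a cycle with probability at most $\sum_{m\ge1}4^{-m}=1/3$. ∎

## C Guarantees: proofs of Lemmas 8 and 9, Theorem 10(c) and Proposition 12

In each union bound below, $N\le e^\Lambda$, and we sum over the rank $r<d_1$ of a violating set. Rank $0$ requires a zero mask, which has probability at most $Nq^{d_1}\le e^{-99\Lambda}$ by (4.3). It therefore suffices to bound the contribution of each $r\ge1$ by $e^{-20\Lambda}$.

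*Proof of Lemma 8.* A violating set of rank $r$ contains $m=\lfloor br\rfloor+1$ columns that are spanned by $r$ of them. Put $c=d_1-r\ge1$. We have $m\le2d_0r$, $N-m\le d_0c$ and $\min(r,c)\le2rc/d_1$. By (4.3), the number of ways to choose these columns is at most
$$\binom NmN^r\le\exp\big(\Lambda(2d_0\min(r,c)+r)\big)\le\exp(\bar qd_0rc/20).$$
Condition on the $r$ spanning columns. By Fact 14, the other $m-r\ge d_0r/4$ columns all lie in their span with probability at most $\exp(-\bar qd_0rc/4)$. The contribution is at most $e^{-\bar qd_0/5}\le e^{-20\Lambda}$. ∎

*Proof of Lemma 9.* Let $\mu$ be the product measure on $\{0,1\}^d$ in which each coordinate is $1$ with probability $q$. Identify sets with their indicator vectors, and write $\zeta^J=\prod_{j\in J}\zeta_j$.

*Claim.* For every $\mathcal F\subseteq\{0,1\}^d$ there is a family $\mathcal D(\mathcal F)$ of sets with $\mu(\mathcal D(\mathcal F))\ge\mu(\mathcal F)$ whose monomials $\zeta^J$ are linearly independent as functions on $\mathcal F$.

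This is a weighted form of order shattering [14]. The case $d=0$ is trivial. For $d\ge1$, let $\mathcal F_0$ and $\mathcal F_1$ be the sections of $\mathcal F$ at $\zeta_d=0$ and $\zeta_d=1$. Define
$$\mathcal D(\mathcal F)=\mathcal D(\mathcal F_0\cup\mathcal F_1)\ \cup\ \{J\cup\{d\}:J\in\mathcal D(\mathcal F_0\cap\mathcal F_1)\}.$$
Suppose a combination $f+\zeta_dg$ of these monomials vanishes on $\mathcal F$. Then $g$ vanishes on $\mathcal F_0\cap\mathcal F_1$, so $g=0$ by induction. Then $f$ vanishes on $\mathcal F_0\cup\mathcal F_1$, so $f=0$. Also
$$\mu(\mathcal D(\mathcal F))\ge(1-q)\mu(\mathcal F_0\cup\mathcal F_1)+q\mu(\mathcal F_0\cap\mathcal F_1)=\mu(\mathcal F)+(1-2q)\mu(\mathcal F_1\setminus\mathcal F_0),$$
which proves the claim.

Now let $\mathcal F$ consist of the vectors $\zeta=\mathbf 1-\boldsymbol\epsilon$ for which the subspace $U$ serves $\boldsymbol\epsilon$. For each of them choose a pattern $\boldsymbol a\in U$. Then
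$$\zeta_j=(a_j-1)(a_j-s)/s.$$
So on $\mathcal F$, each monomial with $|J|=i$ is a polynomial of degree at most $2i$ in the coordinates of $\boldsymbol a$ in a basis of $U$. By linear independence, $\mathcal D(\mathcal F)$ has at most $\binom{r+2i}{2i}$ sets of size $i$. With $x=\sqrt{q/(1-q)}\le1/2$, we get
$$\mu(\mathcal F)\le(1-q)^{d_1}\sum_{i\ge0}\binom{r+2i}{2i}x^{2i}\le e^{-qd_1}(1-x)^{-(r+1)}.$$
Finally, $-\ln(1-x)\le(2\ln2)x\le2\sqrt q$. ∎

*Proof of Theorem 10(c).* Suppose a pattern violates (4.2) on a set of rank $r\ge1$. Then $r<N/d_0\le\sqrt q\,d_1/8$, and the span of the patterns of some $r$ samples serves $(d_0-1)r\ge d_0r/2$ other samples.

There are at most $N^{d_0r}2^{d_1r}$ choices of these samples and of the signs defining the $r$ patterns. Condition on the $r$ spanning masks. By Lemma 9, each other sample is independently served with probability at most $e^{-qd_1/2}$. By (4.3), the contribution is at most
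$$\exp(d_0r\Lambda+d_1r-qd_0d_1r/4)\le\exp(-qd_0d_1r/5)\le e^{-20\Lambda}.\qquad∎$$

*Proof of Proposition 12.* For almost every $\mathbf X$, the matrix $\mathbf A\circ\mathbf X$ has rank $N$ for all $\mathbf A\in\{0,s,1\}^{d_1\times N}$ that satisfy (4.2). Fix such an $\mathbf X$. One neuron realizes at most $2\sum_{i<d_0}\binom{N-1}{i}\le e^{d_0\Lambda}$ strict sign vectors on it [15].

Suppose a realized pattern violates (4.2) on a set of rank $r$, where $1\le r<N/d_0$. Then there are a set $S$ of $d_0r$ samples and $r$ rows that span all rows of $\mathbf A_S$. There are at most $e^{3d_0r\Lambda}$ choices of $S$, of these rows and of their sign vectors.

Condition on the mask entries in these rows. By Fact 14, their span serves any other given row of $\mathbf E_S$ with probability at most $3^re^{-\bar qd_0r}\le e^{-\bar qd_0r/2}$. The other rows are independent, and there are $d_1-r\ge100\Lambda/\bar q$ of them. The contribution is at most $e^{-47d_0r\Lambda}$. Outside these events, Lemma 1 applies at every DLM. ∎

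## D Multiple hidden layers: proof of Theorem 13

Let $\mathbb F$ be the field constructed in Lemma 7(a). Put $a=d_{L-1}$, $b=d_{L-2}$ and $t=4\ln P/\bar q$. We may assume $P\ge2$.

We first show that $\mathbf E_{L-1}\circ\mathbf E_{L-2}$ has rank $N$ over $\mathbb F$ with probability at least $1-1/P$, following the echelon method of [8]. Expose its columns $\boldsymbol\xi\otimes\boldsymbol\chi$ one at a time, where $\boldsymbol\xi\in\{0,1\}^a$ and $\boldsymbol\chi\in\{0,1\}^b$ are independent masks.

At least $(a+b)t$ independent bilinear forms vanish on the earlier columns. By elimination, we may take their leading monomials $\xi_i\chi_j$ to be distinct, ordering first by $i$ and then by $j$. Call $i$ heavy if it occurs in at least $t$ leading monomials. The other indices account for at most $at$ forms, and each heavy index for at most $b$. So at least $t$ indices are heavy.

For a heavy $i$, the coefficients of $\xi_i$ in its forms are at least $t$ independent linear forms in $\boldsymbol\chi$. By Fact 14, they all vanish with probability at most $e^{-\bar qt}$. If this happens for no heavy $i$, substituting $\boldsymbol\chi$ leaves at least $t$ linear forms in $\boldsymbol\xi$ with distinct leading variables. These all vanish with probability at most $e^{-\bar qt}$. So the new column is in the span of the earlier ones with probability at most $(a+1)P^{-4}$. Summing over $N\le P$ columns gives at most $1/P$.

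Except with probability $N\sum_{l=1}^{L-3}q^{d_l}$, every sample also keeps a neuron in each hidden layer $l\le L-3$. Assume that both events hold, and fix patterns in all hidden layers.

The entries of $\mathbf G=\mathbf A_{L-1}\circ\mathbf V$ are polynomials in $(\mathbf X,\mathbf W_1,\dots,\mathbf W_{L-2})$ with coefficients in $\mathbb Z[s]$. Mapping the coefficients to $\mathbb F$ replaces each $\mathbf A_l$ by $\mathbf E_l$. Now identify all rows of $\mathbf W_{L-2}$ with a single row of variables. The matrix becomes
$$(\mathbf E_{L-1}\circ\mathbf E_{L-2})\,\mathrm{diag}(\lambda_1,\dots,\lambda_N),$$
where $\lambda_n$ is the common input of the neurons in layer $L-2$ on sample $n$. It is a nonempty sum of distinct monomials, one for each path through kept neurons, so it is a nonzero polynomial over $\mathbb F$.

Hence some $N\times N$ minor of $\mathbf G$ has a nonzero image over $\mathbb F$, and is therefore a nonzero real polynomial. Taking the finite union over patterns, $\operatorname{rank}\mathbf G=N$ for all patterns simultaneously, $(\mathbf X,\mathbf W_1,\dots,\mathbf W_{L-2})$-a.e. Lemma 1 completes the proof. ∎
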